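\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BSS}{\mathcal{BSS}}
\newcommand{\ii}{\mathrm{i}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the central limit theorem for the fractal index estimator of Gaussian and conditionally Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stable central limit theorem of Bennedsen (2016) for the log-variogram estimator of the fractal index. The existing proof quotes limit theorems for power variations, which rest on Wiener chaos and the fourth moment theorem. We replace this machinery by one Gaussian comparison inequality, which reduces the problem to Lindeberg's theorem and yields stability at the same time. All three models of the theorem are treated, including Brownian semistationary processes with nonnegative index, which the quoted results do not reach. The original statement needs two qualifications, and we show by counterexample that it is false without either of them.
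\end{abstract}

\section{Introduction}

The roughness of surfaces, turbulent flows and financial volatility is commonly summarized by a single parameter, the \emph{fractal index}. A popular estimator of it is the slope in a log-log regression of the empirical variogram on the lag (see Gneiting et al., 2012, for a survey). Theorem 3.1 of Bennedsen (2016) states that this estimator is asymptotically mixed normal for Gaussian processes, for pathwise integrals against such processes, and for Brownian semistationary ($\BSS$) processes.

That theorem is deduced by the delta method from the limit theory of Barndorff-Nielsen et al.\ (2009, 2011) and Corcuera et al.\ (2013), where the real work is done. The statistic is expanded in multiple Wiener integrals, their contractions are estimated, and the fourth moment theorem of Nualart and Peccati (2005) gives a triangular-array version of the theorem of Breuer and Major (1983). Further arguments supply stable convergence and the random volatility. For the last step Corcuera et al.\ (2014) give a general result, based on a fourth moment bound and fractional calculus.

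Our main contribution is a proof that needs none of this. We cut the Gaussian increments into blocks and make the blocks independent. An inequality with a three-line proof (Lemma \ref{lem:compare}) shows that this does not affect the limit, so Lindeberg's theorem applies. One extra coordinate in the same inequality makes the convergence stable. The only moments computed in this argument are covariances of pairs.

The ingredients have a history. Blocking is due to Bernstein (1927), and interpolation between Gaussian vectors goes back to Slepian (1962). Approximation by finitely dependent processes, as in Cuzick (1976), is similar in spirit but works through a spectral density, about which nothing is assumed here. Nourdin et al.\ (2011) interpolate between the statistic and its normal limit, and Nourdin et al.\ (2019) use correlation bounds like \eqref{eq:mehler}. Both papers work within Malliavin calculus. Our dyadic treatment of random weights is the argument of Young (1936) in the spirit of Corcuera et al.\ (2014); see also the sewing estimate of Liu and Wang (2023, Proposition 3.1). For pathwise integrals we follow Corcuera et al.\ (2006). What we have not found elsewhere is the direct comparison with independent blocks in Frobenius norm, and its use for stability.

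A second contribution concerns $\BSS$ processes. The theorem is stated for index $\alpha<1/4$, whereas the results quoted for it require $\alpha<0$ (Barndorff-Nielsen et al., 2011, Section 4.3; Corcuera et al., 2013, Theorem 3.2). We close the gap with a summation by parts. It uses successive conditioning as in McLeish (1975), a device applied to related models by Chong (2020) and Chong et al.\ (2022).

Section \ref{sec:setup} lists the assumptions. Section \ref{sec:main} states the theorem and the steps leading to it, and Section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the proofs. Appendix \ref{app:counter}, on which the proofs do not depend, contains the two counterexamples.

\section{Setup}\label{sec:setup}

On a probability space $(\Omega,\F,\mathbb{P})$, let $G$ be a centered Gaussian process with stationary increments and variogram $\gamma(x):=\E[(G_{t+x}-G_t)^2]$. The letter $C$ denotes constants that may change from line to line. The assumptions of Bennedsen (2016) are the following.

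\begin{itemize}
\item[(A1)] $\gamma(x)=x^{2\alpha+1}L(x)$ for $x>0$, where $L$ is continuously differentiable, slowly varying at zero, and bounded away from zero near zero.
\item[(A2)] $\gamma''(x)=x^{2\alpha-1}L_2(x)$, where $L_2$ is continuous on $(0,\infty)$ and slowly varying at zero. If $\alpha=0$, this is replaced by $\gamma''=f_0L_2$, with $|f_0(x)|\le Cx^{-\beta}$ for some $\beta>1/2$.
\item[(A3)] $\limsup_{x\to0}\sup_{y\in[x,x^{b_0}]}|L_2(y)/L(x)|<\infty$ for some $b_0\in(0,1)$.
\item[(A4)] $|L'(x)|\le C(1+x^{-\delta})$ on $(0,1]$ for some $\delta\in(0,1/2)$.
\end{itemize}

Put $H:=\alpha+1/2$. Integrating (A4), and then taking $y=x$ in (A3), we get
\begin{align}\label{eq:L}
L(x)=L(0)+O(x^{1-\delta})\ \text{ with } L(0):=L(0+)\in(0,\infty),\qquad \sup_{(0,2]}|L_2|<\infty.
\end{align}

\subsection{Stochastic volatility processes}

The volatility $\sigma$ may depend on $G$. It satisfies:
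\begin{itemize}
\item[(SV)] For some $\xi>0$ and every $q>0$, $\E|\sigma_t-\sigma_s|^q\le C_q|t-s|^{\xi q}$.
\end{itemize}
By Kolmogorov's criterion, $G$ and $\sigma$ have versions that are locally H\"older continuous of every order below $H$ and $\xi$, respectively. We use these versions. The first modulated model is the pathwise Riemann--Stieltjes integral
\begin{align}\label{eq:young}
X_t=X_0+\int_0^t\sigma_s\,dG_s,
\end{align}
where $\sigma$ has finite $q$-variation on $[0,1]$ for some $q<1/(1-H)$.

\subsubsection{The Brownian semistationary process}

Let $W$ be a Brownian motion on $\R$ relative to a filtration $(\F_t)$, let $\sigma$ be adapted and stationary, and let $g$ vanish on $(-\infty,0]$. The $\BSS$ process and its Gaussian core are
\begin{align}\label{eq:bss}
X_t=\int_{-\infty}^tg(t-s)\sigma_s\,dW_s,\qquad G_t=\int_{-\infty}^tg(t-s)\,dW_s.
\end{align}
For square integrable $\sigma$ the variogram of $X$ is $\E[\sigma_0^2]\gamma$, so (A1)--(A4) may be imposed on either process. The kernel satisfies:
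\begin{itemize}
\item[(BSS)] $g(x)=x^\alpha L_g(x)$ and $g'(x)=x^{\alpha-1}L_{g'}(x)$ (or $g'=L_{g'}$ if $\alpha=0$), with $L_g,L_{g'}$ slowly varying at zero. Moreover, $g'\in L^2((\epsilon,\infty))$ for all $\epsilon>0$, $|g'|$ is eventually non-increasing, and $\int_1^\infty g'(x)^2\sigma_{t-x}^2\,dx<\infty$ a.s.\ for $t>0$.
\end{itemize}

\subsection{Summary of assumptions}

Fix $p>0$ and put $\theta:=\min\{p,1\}$.
\begin{itemize}
\item[(CLT)] $G$ satisfies (A1)--(A4) with $\alpha\in(-1/2,1/4)$, and one of the following holds:
\begin{itemize}
\item[(a)] $X=G$, in which case we set $\sigma\equiv1$;
\item[(b)] $X$ is given by \eqref{eq:young};
\item[(c)] $X$ is given by \eqref{eq:bss}, and (BSS) holds.
\end{itemize}
In cases (b) and (c), (SV) holds with $\xi\theta>1/2$.
\end{itemize}
For the limit in the theorem to be defined, it is understood that $\int_0^1|\sigma_s|^pds>0$ a.s. We add two qualifications.
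\begin{itemize}
\item[(Q1)] If $\alpha=0$, then $\beta<2-\delta$.
\item[(Q2)] In case (c), either $\sigma$ a.s.\ has no zeros, or $p(1-2\alpha)>1$.
\end{itemize}

\begin{remark}
These two conditions are absent from the original statement, but neither can be omitted. Example \ref{ex:beta} shows that the theorem fails for every $\beta\ge2-\delta$, and Example \ref{ex:zeros} shows that it fails without (Q2). Condition (Q1) holds whenever $\beta\le3/2$. Condition (Q2) holds under the usual convention $\sigma>0$, and it holds for any $\sigma$ if $p\ge2$.
\end{remark}

\section{Estimation of, and inference on, the fractal index}\label{sec:main}

We observe $X_{1/n},\dots,X_1$. Fix a bandwidth $m\ge2$, and let $x\in\R^m$ have entries $x_k:=\log k-m^{-1}\sum_{v=1}^m\log v$. The empirical variogram and the OLS estimator are
\begin{align*}
\hat\gamma_p(k/n;X):=\frac1{n-k}\sum_{i=1}^{n-k}|X_{(i+k)/n}-X_{i/n}|^p,\qquad
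\hat\alpha:=\frac1{p\,x^Tx}\sum_{k=1}^mx_k\log\hat\gamma_p(k/n;X)-\frac12.
\end{align*}
Below, $Z$ is a standard normal variable independent of $\F$. Stable convergence, written $\stackrel{st}{\to}$, means convergence in law jointly with every $\F$-measurable random vector. It is equivalent to convergence of the characteristic functions weighted by an arbitrary bounded $\F$-measurable variable (Aldous and Eagleson, 1978).

\begin{theorem}[Bennedsen, 2016, Theorem 3.1]\label{th:main}
Assume (CLT), (Q1) and (Q2). Then, as $n\to\infty$,
\begin{align*}
\sqrt n(\hat\alpha-\alpha)\stackrel{st}{\to}\frac{\sqrt{x^T\Lambda_px}}{p\,x^Tx}\,S_p\,Z,\qquad
S_p:=\frac{\big(\int_0^1|\sigma_s|^{2p}ds\big)^{1/2}}{\int_0^1|\sigma_s|^pds}.
\end{align*}
Here $S_p=1$ in case (a). With $B^H$ a fractional Brownian motion of Hurst index $H$, the matrix $\Lambda_p$ has entries
\begin{align*}
\lambda_p^{k,v}=\lim_{n\to\infty}n\,\mathrm{Cov}\left(\frac{\hat\gamma_p(k/n;B^H)}{\E|B^H_{k/n}|^p},\frac{\hat\gamma_p(v/n;B^H)}{\E|B^H_{v/n}|^p}\right).
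\end{align*}
\end{theorem}

The proof is phrased in terms of the normalized increments
\begin{align*}
Y_{i,k}:=\frac{G_{(i+k)/n}-G_{i/n}}{\sqrt{\gamma(k/n)}},\qquad
U_{i,k}:=\frac{X_{(i+k)/n}-X_{i/n}}{\sqrt{\gamma(k/n)}},\qquad 1\le k\le m,
\end{align*}
with $n$ large. We first record the usual bound on $r_n^{k,v}(j):=\E[Y_{i,k}Y_{i+j,v}]$.

\begin{lemma}\label{lem:corr}
As $n\to\infty$, $r_n^{k,v}(j)$ tends to the corresponding correlation $\rho^{k,v}(j)$ for $B^H$. There is an $\eta\in(1/2,1)$ such that $|r_n^{k,v}(j)|\le C(1+|j|)^{-\eta}$ for $|j|\le n$.
\end{lemma}

The key step is the next inequality. For a matrix, $\|\cdot\|$ is the Frobenius norm.

\begin{lemma}\label{lem:compare}
Let $Y,Y'$ be independent centered Gaussian vectors whose covariance matrices $\Sigma,\Sigma'$ have the same diagonal, and put $Y^t:=\sqrt t\,Y+\sqrt{1-t}\,Y'$. Let $F(y)=\sum_jF_j(y_j)$, where the $F_j$ are real $C^2$ functions with $F_j'$ and $F_j''$ bounded. Then
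\begin{align*}
\big|\E e^{\ii F(Y)}-\E e^{\ii F(Y')}\big|\le\frac12\|\Sigma-\Sigma'\|\sup_{0\le t\le1}\|A_t\|,\qquad A_t:=\E\big[\nabla F(Y^t)\nabla F(Y^t)^T\big].
\end{align*}
\end{lemma}

Each entry of $A_t$ involves only two coordinates. For a standard normal pair $(Z,Z')$ with correlation $r$, write $\Gamma_f(r):=\E[f(Z)f(Z')]$ and $\|f\|^2:=\E[f(Z)^2]$. Mehler's classical formula states that $\Gamma_f(r)=\sum_{j\ge0}\hat f_j^{\,2}r^j$, where the $\hat f_j$ are the coefficients of $f$ in the orthonormal Hermite basis. So $\Gamma_f$ is continuous, and
\begin{align}\label{eq:mehler}
|\Gamma_f(r)|\le|r|\,\|f\|^2\ \text{ if $f$ is odd},\qquad
|\Gamma_f(r)|\le r^2\|f\|^2\ \text{ if $f$ is even and }\E f(Z)=0.
\end{align}
In our application the first bound gives $\|A_t\|=O(n^{-1/2})$, while deleting the correlations between long blocks costs only $\|\Sigma-\Sigma'\|=o(n^{1/2})$. This leads to the following result.

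\begin{proposition}\label{prop:clt}
Let $f$ be even, with $\E f(Z)=0$ and $\|f\|<\infty$. Let $w$ be any process on $(\Omega,\F,\mathbb{P})$ whose paths on $[0,1]$ are H\"older continuous of order $1/2+\epsilon$, for some $\epsilon>0$. Put $\nu_n^k(w):=n^{-1/2}\sum_{i=1}^nw(i/n)f(Y_{i,k})$. Then, for every $a\in\R^m$,
\begin{align*}
\sum_{k=1}^ma_k\nu_n^k(w)\stackrel{st}{\to}\tau\Big(\int_0^1w^2\Big)^{1/2}Z,\qquad
\tau^2:=\sum_{k,v=1}^ma_ka_v\sum_{j\in\mathbb{Z}}\Gamma_f\big(\rho^{k,v}(j)\big).
\end{align*}
\end{proposition}

The last ingredient says that the volatility may be frozen over each increment.

\begin{proposition}\label{prop:freeze}
Under the assumptions of Theorem \ref{th:main}, for $1\le k\le m$,
\begin{align*}
n^{-1/2}\sum_{i=1}^{n-k}\big(|U_{i,k}|^p-|\sigma_{i/n}Y_{i,k}|^p\big)\stackrel{P}{\to}0.
\end{align*}
\end{proposition}

\section{Conclusion and open problems}\label{sec:concl}

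The Gaussian part of Theorem \ref{th:main} comes down to two facts: the correlations of the increments are square summable, and the derivative of an even function is odd. Lemma \ref{lem:compare} turns these into a stable limit theorem. We leave open the behavior of the estimator for $\BSS$ processes outside (Q2). There the theorem is false in general, and we expect its validity to depend on how much time $\sigma$ spends near zero.

\appendix

\section{Proofs}\label{app:proofs}

We repeatedly use the elementary inequality
\begin{align}\label{eq:power}
\big||y|^p-|z|^p\big|\le C|y-z|^\theta(|y|+|z|)^{p-\theta}.
\end{align}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $m_p:=\E|Z|^p$, $f(y):=|y|^p/m_p-1$ and $w:=|\sigma|^p$. By \eqref{eq:power} and $\xi\theta>1/2$, the process $w$ is H\"older continuous of some order above $1/2$. Hence $n^{-1}\sum_iw(i/n)=\int_0^1w+o(n^{-1/2})$, and Proposition \ref{prop:freeze} gives
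\begin{align*}
\bar\gamma_k:=\frac{\hat\gamma_p(k/n;X)}{m_p\gamma(k/n)^{p/2}}=\int_0^1w+n^{-1/2}\nu_n^k(w)+o_P(n^{-1/2}).
\end{align*}
Each $\nu_n^k(w)$ is bounded in probability by Proposition \ref{prop:clt}. By \eqref{eq:L}, $\log L(k/n)=\log L(0)+o(n^{-1/2})$. Since $\sum_kx_k=0$ and $\sum_kx_k\log k=x^Tx$,
\begin{align*}
\sqrt n(\hat\alpha-\alpha)=\frac{\sqrt n}{p\,x^Tx}\sum_kx_k\Big(\log\bar\gamma_k+\frac p2\log L(k/n)\Big)=\frac{\sum_kx_k\nu_n^k(w)}{p\,x^Tx\int_0^1w}+o_P(1).
\end{align*}
Now apply Proposition \ref{prop:clt} with $a=x$. To identify $\tau^2$ with $x^T\Lambda_px$, note that dominated convergence gives
\[
\lambda_p^{k,v}=\lim_{n\to\infty}\frac n{(n-k)(n-v)}\sum_{i=1}^{n-k}\sum_{i'=1}^{n-v}\Gamma_f\big(\rho^{k,v}(i'-i)\big)=\sum_{j\in\mathbb{Z}}\Gamma_f\big(\rho^{k,v}(j)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
The convergence follows from \eqref{eq:L} and the identity
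\begin{align*}
r_n^{k,v}(j)=\frac{\gamma(\frac{j+v}n)-\gamma(\frac{j+v-k}n)-\gamma(\frac jn)+\gamma(\frac{j-k}n)}{2\sqrt{\gamma(k/n)\gamma(v/n)}}.
\end{align*}
For the bound it suffices, by symmetry, to take $2m\le j\le n$ and find any exponent $\eta>1/2$. If $\alpha\ne0$, two applications of the mean value theorem give $|r_n^{k,v}(j)|\le Cj^{2\alpha-1}$, and $1-2\alpha>1/2$.

If $\alpha=0$, they give the bound $Cj^{-1}(j/n)^{1-\beta}$, which suffices for $\beta\le1$. For $\beta>1$, the relation $\gamma'(y)=L(0)+O(y^{1-\delta})$ gives the second bound $C(j/n)^{1-\delta}$. The geometric mean of the two, with weights $\eta=(1-\delta)/(\beta-\delta)$ and $1-\eta$, is $Cj^{-\eta}$. By (Q1), $\eta>1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $D:=\Sigma-\Sigma'$. The Hessian of $F$ is diagonal and $D$ has zero diagonal, so Gaussian integration by parts gives
\begin{align*}
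\frac d{dt}\E e^{\ii F(Y^t)}=\frac12\sum_{j,l}D_{jl}\,\E\big[(\partial_j\partial_le^{\ii F})(Y^t)\big]=-\frac12\E\big[(e^{\ii F}\,\nabla F^TD\,\nabla F)(Y^t)\big].
\end{align*}
The matrix $|D|:=(D^2)^{1/2}$ satisfies $|z^TDz|\le z^T|D|z$ and has the same norm as $D$. The derivative is therefore at most $\frac12\mathrm{tr}(|D|A_t)\le\frac12\|D\|\|A_t\|$ in modulus.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Write $\nu_n:=\sum_ka_k\nu_n^k$. Since $w$ can be rescaled, we must show that
\begin{align}\label{eq:goal}
\E\big[Ve^{\ii\nu_n(w)}\big]\to\E\big[Ve^{-\frac12\tau^2\int_0^1w^2}\big]
\end{align}
for every bounded $\F$-measurable $V$. For deterministic $w$, Lemma \ref{lem:corr} and \eqref{eq:mehler} give
\begin{align}\label{eq:second}
\E[\nu_n(w)^2]\le C\|f\|^2\,\frac1n\sum_{i=1}^nw(i/n)^2.
\end{align}

\emph{Step 1: independent blocks.} Suppose that $w$ is a deterministic step function, that $f$ is a constant plus a smooth function of compact support, and that $V=e^{\ii N}$, where $N$ is a finite linear combination of increments of $G$.

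Let $Y$ consist of the $Y_{i,k}$, $i\le n$, and the extra coordinate $Y_0:=n^{1/4}N$. Group the $Y_{i,k}$ into blocks of $\ell:=\lfloor n^{1/4}\rfloor$ consecutive values of $i$, the last block possibly shorter, and let $Y_0$ be a block by itself. Let $Y'$ have independent blocks, each with the same law as in $Y$. We apply Lemma \ref{lem:compare} to
\begin{align*}
F(y):=n^{-1/4}y_0+n^{-1/2}\sum_{i,k}a_kw(i/n)f(y_{i,k}),\qquad\text{so that } F(Y)=N+\nu_n(w).
\end{align*}

The $(0,0)$ entry of $A_t$ is $n^{-1/2}$, and the rest of that row and column vanishes because $f'$ is odd. Correlations in $Y^t$ are no larger in modulus than in $Y$. By \eqref{eq:mehler}, the remaining entries at lag $j$ are thus at most $Cn^{-1}(1+|j|)^{-\eta}$ in modulus. Hence $\|A_t\|^2\le C/n$.

At most $n\min\{1,|j|/\ell\}$ pairs $(i,i+j)$ lie in different blocks. Writing $z_{i,k}:=\E[NY_{i,k}]$, we obtain
\begin{align*}
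\|\Sigma-\Sigma'\|^2\le Cn\sum_{j\in\mathbb{Z}}(1+|j|)^{-2\eta}\min\{1,|j|/\ell\}+2\sqrt n\,|z|^2.
\end{align*}
The series tends to zero by dominated convergence. The correlation matrix of the $Y_{i,k}$ has absolute row sums at most $Cn^{1-\eta}$, so
\begin{align*}
|z|^4=\Big(\E\Big[N\sum z_{i,k}Y_{i,k}\Big]\Big)^2\le\E[N^2]\,Cn^{1-\eta}|z|^2,
\end{align*}
and $|z|^2=o(\sqrt n)$. Thus $\|\Sigma-\Sigma'\|^2=o(n)$, and $\E e^{\ii F(Y)}-\E e^{\ii F(Y')}\to0$.

Now $F(Y')$ is a sum of independent terms: a copy of $N$, and centered block sums bounded by $C\ell/\sqrt n\to0$. The block sums have total variance
\begin{align*}
\sum_{k,v}a_ka_v\sum_{|j|<\ell}\Gamma_f\big(r_n^{k,v}(j)\big)\,\frac1n\sum_iw\Big(\frac in\Big)w\Big(\frac{i+j}n\Big),
\end{align*}
where the inner sum is over those $i$ for which $i$ and $i+j$ share a block. By dominated convergence this tends to $\tau^2\int_0^1w^2$. Lindeberg's theorem gives \eqref{eq:goal}.

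\emph{Step 2: general $f$ and $V$.} The functions of Step 1 are $\|\cdot\|$-dense among the even centered functions, and $\tau^2$ is continuous in $f$ by \eqref{eq:mehler} and dominated convergence. So \eqref{eq:second} extends \eqref{eq:goal} to all $f$.

Let $\mathcal{G}$ be generated by the increments of $G$. By uniqueness of Fourier transforms, the variables $e^{\ii N}$ span a dense subspace of $L^2(\mathcal{G})$. Any $V$ may be replaced by $\E[V\mid\mathcal{G}]$, so \eqref{eq:goal} extends to all $V$.

\emph{Step 3: random $w$.} Let $\mathcal{D}_l$ be the partition of $(0,1]$ into $2^l$ equal half-open intervals. Let $w_l$ be constant on each of them, equal to the value of $w$ at the right endpoint. By Step 2, $(\nu_n(1_I))_{I\in\mathcal{D}_l}$ converges stably to independent $N(0,\tau^22^{-l})$ variables, independent of $\F$. This convergence is joint with the values of $w_l$, so \eqref{eq:goal} holds for $w_l$. If $K$ is the random H\"older constant of $w$, then
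\begin{align*}
|\nu_n(w-w_J)|\le\sum_{l>J}|\nu_n(w_l-w_{l-1})|\le K\sum_{l>J}2^{-l(1/2+\epsilon)}\sum_{I\in\mathcal{D}_l}|\nu_n(1_I)|.
\end{align*}
By \eqref{eq:second} and Cauchy--Schwarz, the inner sum has mean at most $C2^{l/2}$. Hence $\nu_n(w-w_J)\to0$ in probability as $J\to\infty$, uniformly in $n$. Since $\int_0^1w_J^2\to\int_0^1w^2$, \eqref{eq:goal} follows.
\end{proof}

\subsection{Proofs related to the volatility modulated processes}

Proposition \ref{prop:freeze} is trivial in case (a). It is also trivial if $\xi>1$, since $\sigma$ then has constant paths. So let $\xi\le1$, which forces $\theta>1/2$. Fix $k$, and write $h:=k/n$, $t:=i/n$, $U:=U_{i,k}$ and $Y:=Y_{i,k}$.

\begin{proof}[Proof of Proposition \ref{prop:freeze}, case (b)]
By H\"older continuity, $\sigma$ also has finite $q$-variation for every $q>1/\xi$. We can therefore choose $q\ge1$ such that $\sigma$ has finite $q$-variation, $1/q+H>1$ and $\theta/q>1/2$. Let $v_i$ be the $q$-variation seminorm of $\sigma$ on $[t,t+h]$, and let $K$ denote finite random variables not depending on $i$ or $n$. By superadditivity, $\sum_iv_i^q\le K$.

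For small $\epsilon>0$, the process $G$ is H\"older continuous of order $H-\epsilon>1-1/q$. The inequality of Young (1936) then states that
\begin{align*}
\Big|\int_t^{t+h}(\sigma_s-\sigma_t)\,dG_s\Big|\le Kv_ih^{H-\epsilon}.
\end{align*}
Thus $|U-\sigma_tY|\le Kn^\epsilon v_i$ and $|Y|\le Kn^\epsilon$. By \eqref{eq:power} and H\"older's inequality, the expression in the proposition is bounded in modulus by
\begin{align*}
Kn^{\epsilon p-1/2}\sum_iv_i^\theta\le Kn^{\epsilon p+1/2-\theta/q},
\end{align*}
which tends to zero if $\epsilon$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:freeze}, case (c)]
Put $\kappa_s:=(g(t+h-s)-g(t-s))/\sqrt{\gamma(h)}$. Then $U=\int\kappa\sigma\,dW$, $Y=\int\kappa\,dW$ and $\int\kappa^2=1$.

\emph{Step 1: localization.} The uniform convergence theorem states that $L_{g'}(uy)/L_{g'}(y)\to1$ as $y\to0$, uniformly in $u\in[1,3]$ (Bingham et al., 1987, Theorem 1.2.1). With the mean value theorem it gives, for small $y$,
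\begin{align*}
y^3g'(y)^2\le C\int_y^{2y}(g(s+y)-g(s))^2ds\le C\gamma(y).
\end{align*}
Hence $\int_y^\infty g'^2\le Cy^{2\alpha-1}$ for $0<y\le1$. By Cauchy--Schwarz, $\int_{-\infty}^{t-y}\kappa^2\le h^2\gamma(h)^{-1}\int_y^\infty g'^2$.

Choose $T>1$ with $|g'|$ non-increasing on $[T,\infty)$. Then $\kappa_s^2\le Ch^{1-2\alpha}g'(-s)^2$ for $s<-T$, and $\int_{-\infty}^{-T}g'(-s)^2\sigma_s^2ds<\infty$ a.s.\ by (BSS) and stationarity. For large $M$, modify $\sigma$ as follows. For $s<-T$, set it to zero once $\int_{-\infty}^sg'(-u)^2\sigma_u^2du$ exceeds $M$. For $s\ge-T$, keep its sign and truncate $|\sigma_s|$ from above at $M$, and also from below at $1/M$ if $\sigma$ a.s.\ has no zeros.

The new process is adapted and satisfies (SV) on $[-T,\infty)$. It equals $\sigma$ on $(-\infty,1]$ with probability tending to one as $M\to\infty$, so we may use it in place of $\sigma$. We then have
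\begin{align}\label{eq:tail}
\int_{-\infty}^{t-y}\kappa_s^2(1+\sigma_s^2)\,ds\le C(h/y)^{1-2\alpha},\qquad0<y\le1.
\end{align}

\emph{Step 2: freezing.} Write $R\lesssim r$ if $\|R\|_{L^q}\le C_qr$ for all $q<\infty$, uniformly in all indices. Such bounds multiply, by H\"older's inequality. Stochastic integrals are estimated by the Burkholder--Davis--Gundy inequality, $\|\int\psi\,dW\|_{L^q}^2\le C_q\|\int\psi^2\|_{L^{q/2}}\le C_q\int\|\psi_s\|_{L^q}^2ds$ for $q\ge2$.

By \eqref{eq:tail}, there is a constant $C_0\ge1$ with $\int_{-\infty}^{t-C_0h}\kappa^2\le1/2$. Put $y_l:=2^lC_0h$ and $t_l:=t-y_l$ for $0\le l\le J$, where $J$ is the last index with $y_J\le1$. Define
\begin{align*}
Q_l:=\int_{-\infty}^{t_l}\kappa\,dW,\qquad d_l:=\int_{-\infty}^{t_l}\kappa\sigma\,dW-\sigma_{t_l}Q_l.
\end{align*}
Fix $b$ with $1/4<b<\min\{1/2-\alpha,\xi\}$. By \eqref{eq:tail} and (SV), we have $Q_l\lesssim2^{-bl}$, $d_J\lesssim h^b$ and
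\begin{align}\label{eq:d}
d_l-d_{l+1}=\int_{t_{l+1}}^{t_l}\kappa_s(\sigma_s-\sigma_{t_{l+1}})\,dW_s-(\sigma_{t_l}-\sigma_{t_{l+1}})Q_l\lesssim2^{-bl}y_l^\xi\le Ch^by_l^{\xi-b}.
\end{align}
Summing the geometric series gives $d_l\lesssim h^b$ for all $l$. Next,
\begin{align*}
U-(\sigma_{t_0}Y+d_0)=\int_{t_0}^{t+h}\kappa_s(\sigma_s-\sigma_{t_0})\,dW_s\lesssim h^\xi,\qquad(\sigma_t-\sigma_{t_0})Y\lesssim h^\xi.
\end{align*}
By \eqref{eq:power}, up to an error $\lesssim h^{\xi\theta}=o(n^{-1/2})$, the summand $|U|^p-|\sigma_tY|^p$ therefore equals
\begin{align*}
\zeta:=|\sigma_{t_0}Y+d_0|^p-|\sigma_{t_0}Y|^p\lesssim h^{b\theta}.
\end{align*}
If $\theta(1-2\alpha)>1$, we can take $b\theta>1/2$, and the proof is complete. This is the range treated by Barndorff-Nielsen et al.\ (2011).

\emph{Step 3: the remaining range.} If $\sigma$ a.s.\ has no zeros, put $\varepsilon:=1/M$. Otherwise (Q2) and $\theta(1-2\alpha)\le1$ force $p>1$; we then choose $b$ with $bp>1/2$, as (Q2) permits, and put $\varepsilon:=h^b$. Let
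\begin{align*}
u(s):=s\max\{|s|,\varepsilon\}^{p-2},\qquad\lambda:=1+\varepsilon^{p-2}.
\end{align*}
In both cases $u$ is bounded by $C$ and is $C\lambda$-Lipschitz on $[-M,M]$, and $\lambda h^{2b}\log n=o(n^{-1/2})$.

We use the following orthogonality bound. Suppose that $R_i\lesssim r$ is $\F_{t+h}$-measurable with $\E[R_i\mid\F_{t_l}]=0$. Then $R_i$ and $R_{i'}$ are uncorrelated for $|i-i'|\ge n(y_l+h)$, so
\begin{align}\label{eq:orth}
\Big\|n^{-1/2}\sum_iR_i\Big\|_{L^2}\le C2^{l/2}r.
\end{align}
Taking $l=0$, we may replace $\zeta$ by $\E[\zeta\mid\F_{t_0}]$.

The variable $Y-Q_l$ is centered Gaussian, independent of $\F_{t_l}$, with variance in $[1/2,1]$. So $\varphi_l(y):=\E|y+Y-Q_l|^p$ is even and smooth, and differentiating the Gaussian density gives $|\varphi_l''(y)|\le C(1+|y|)^p$. Moreover $\varphi_{l+1}(y)=\E\varphi_l(y+Q_l-Q_{l+1})$. Set $\mu_l:=\varphi_l'(Q_l)$ and $c_l:=u(\sigma_{t_l})d_l$. Using $\varphi_l'(0)=0$ and \eqref{eq:d}, we get
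\begin{align*}
\E[\mu_l\mid\F_{t_{l+1}}]=\mu_{l+1},\qquad\mu_l\lesssim2^{-bl},\qquad c_l\lesssim h^b,\qquad c_l-c_{l+1}\lesssim(2^{-bl}+\lambda h^b)y_l^\xi.
\end{align*}

We claim that $\E[\zeta\mid\F_{t_0}]-c_0\mu_0\lesssim\lambda h^{2b}$. On $\{|\sigma_{t_0}|\ge\varepsilon\}$ this is Taylor's formula, because $d_0/\varepsilon\lesssim1$ and
\begin{align*}
\E[\zeta\mid\F_{t_0}]=|\sigma_{t_0}|^p\big(\varphi_0(Q_0+d_0/\sigma_{t_0})-\varphi_0(Q_0)\big).
\end{align*}
The complementary event occurs only if $\varepsilon=h^b$, and on it both terms are $\lesssim\varepsilon^p\le\lambda h^{2b}$.

It remains to treat $c_0\mu_0$. Summation by parts gives
\begin{align*}
c_0\mu_0=\Big[c_J\mu_J+\sum_{l<J}(c_l-c_{l+1})\mu_l\Big]+\sum_{l<J}c_{l+1}(\mu_l-\mu_{l+1}).
\end{align*}
Since $h\le y_l\le1$, we have $2^{-2bl}y_l^\xi\le Ch^{\min\{2b,\xi\}}$ and $2^{-bl}y_l^\xi\le Ch^b$. As $J\le C\log n$, the bracket is $\lesssim(h^\xi+\lambda h^{2b})\log n=o(n^{-1/2})$. The $l$th term of the last sum has conditional mean zero given $\F_{t_{l+1}}$. By \eqref{eq:orth}, the contribution of this sum to $n^{-1/2}\sum_ic_0\mu_0$ has $L^2$ norm at most
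\[
Ch^b\sum_{l<J}2^{(1/2-b)l}\le C(h^b+h^{2b-1/2})\log n\to0.\qedhere
\]
\end{proof}

\section{Counterexamples in the absence of (Q1) or (Q2)}\label{app:counter}

\begin{example}[$\alpha=0$ and $\beta\ge2-\delta$]\label{ex:beta}
The Rudin--Shapiro signs $s_i=\pm1$ satisfy $|\sum_{M\le i<2M}s_ie^{\ii ui}|\le C\sqrt M$ for all $M$ and $u$ (Rudin, 1959). Let $\psi$ be smooth, even and supported in $[-1/2,1/2]$, with $\psi(0)=1$. Put $M_j:=16^j$, $n_j:=\lceil M_j^{1+1/(2-2\delta)}\rceil$ and
\begin{align*}
\gamma(y):=|y|+c\,\Psi(y),\qquad\Psi(y):=\sum_{j\ge1}\frac1{n_j\sqrt{M_j}}\sum_{M_j\le i<2M_j}s_i\,\psi(n_j|y|-3i).
\end{align*}
The $j$th term is supported where $2M_j\le n_j|y|\le6M_j$, and these sets are disjoint. Hence $\Psi^{(d)}(y)=O(y^{2-\delta-d})$ for $d=0,1,2$, and (A1)--(A4) hold with $L_2=1$ and any $\beta\ge2-\delta$. The Fourier transform satisfies $|\hat\Psi(u)|\le C\sum_jn_j^{-2}|\hat\psi(u/n_j)|\le Cu^{-2}$, and
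\begin{align*}
\gamma(y)=\frac1{2\pi}\int_\R(1-\cos uy)\big(2u^{-2}-c\hat\Psi(u)\big)\,du.
\end{align*}
For small $c>0$, $\gamma$ is thus the variogram of a Gaussian process $X$ whose spectral density is at most twice that of Brownian motion. By Parseval's identity, $r:=r_n^{1,1}$ is bounded in $\ell^2$, uniformly in $n$.

Take $p=m=2$. Since $r(1)=o(n^{-1/2})$, expanding the squares gives
\begin{align*}
(2\log2)\sqrt n\,\hat\alpha=T_n+o_P(1),\qquad T_n:=n^{-1/2}\sum_{i=1}^n\big(Y_{i,1}Y_{i+1,1}-r(1)\big).
\end{align*}
The theorem would give $T_n\to N(0,1)$ in law, as for Brownian motion. Centered Gaussian quadratic forms with bounded variances have bounded fourth moments, so this would imply $\E T_n^2\to1$. However, Wick's formula gives
\begin{align*}
\E T_n^2=\frac12\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)\big(r(l-1)+r(l+1)\big)^2+O(1/n).
\end{align*}
The lags $l=\pm1$ contribute $1+o(1)$. For $n=n_j$ and $M_j\le i<2M_j$, we have $r(3i\pm1)=cs_i/(2\sqrt{M_j}L(1/n))$, so the lags $l=\pm3i$ contribute a further $c^2+o(1)$. This is a contradiction.
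\end{example}

\begin{example}[Vanishing volatility]\label{ex:zeros}
Let $g(y)=e^{-y}$ for $y>0$, so that $\alpha=0$, and let $1/2<p<1$. Take $\sigma_t=\max\{\sin2\pi(t+\Theta),0\}$, where $\Theta$ is uniform on $[0,1]$, independent of $W$, and measurable with respect to every $\F_t$. Then (CLT) holds with $\xi=1$, and so does (Q1). Since $dX_t=-X_t\,dt+\sigma_t\,dW_t$,
\begin{align*}
h^{-1/2}(X_{t+h}-X_t)=\sigma_th^{-1/2}(W_{t+h}-W_t)-\sqrt h\,X_t+O_{L^2}(h).
\end{align*}
Without the remainder, the $p$th absolute moment of the right side given $\F_t$ has the form $m_p\sigma_t^p+h^{p/2}\chi_h(\sigma_t,X_t)$. Here $|\chi_h(s,y)|\le|y|^p$, and $\chi_h(s,y)\to|y|^p1_{\{s=0\}}$ as $h\to0$.

In the average over $t=i/n$, dropping the remainder costs $O_P(h^p)$, and conditioning costs $O_P(n^{-1/2})$ by orthogonality. Both errors are $o_P(h^{p/2})$. By stationarity and dominated convergence, for $h=k/n$,
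\begin{align*}
h^{-p/2}\hat\gamma_p(h;X)=m_p\int_0^1\sigma_t^p\,dt+h^{p/2}\Big(\int_0^1|X_t|^p1_{\{\sigma_t=0\}}\,dt+o_P(1)\Big).
\end{align*}
The last integral is a.s.\ positive, because $X_t$ is a nondegenerate Gaussian variable given $\Theta$. Also $\sum_kx_kk^{p/2}>0$. So $n^{p/2}\hat\alpha$ has a positive limit in probability, and $\sqrt n(\hat\alpha-\alpha)\to\infty$ in probability.
\end{example}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aldous, D. J. and G. K. Eagleson (1978). On mixing and stability of limit theorems. \emph{Ann. Probab.} 6, 325--331.
\item Barndorff-Nielsen, O. E., J. M. Corcuera, and M. Podolskij (2009). Power variation for Gaussian processes with stationary increments. \emph{Stochastic Process. Appl.} 119, 1845--1865.
\item Barndorff-Nielsen, O. E., J. M. Corcuera, and M. Podolskij (2011). Multipower variation for Brownian semistationary processes. \emph{Bernoulli} 17, 1159--1194.
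\item Bennedsen, M. (2016). Semiparametric estimation and inference on the fractal index of Gaussian and conditionally Gaussian time series data. arXiv:1608.01895.
\item Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Math. Ann.} 97, 1--59.
\item Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.
\item Breuer, P. and P. Major (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.
\item Chong, C. (2020). High-frequency analysis of parabolic stochastic PDEs. \emph{Ann. Statist.} 48, 1143--1167.
\item Chong, C., T. Delerue, and F. Mies (2022). Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.
\item Corcuera, J. M., E. Hedevang, M. S. Pakkanen, and M. Podolskij (2013). Asymptotic theory for Brownian semi-stationary processes with application to turbulence. \emph{Stochastic Process. Appl.} 123, 2552--2574.
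\item Corcuera, J. M., D. Nualart, and M. Podolskij (2014). Asymptotics of weighted random sums. arXiv:1402.1414.
\item Corcuera, J. M., D. Nualart, and J. H. C. Woerner (2006). Power variation of some integral fractional processes. \emph{Bernoulli} 12, 713--735.
\item Cuzick, J. (1976). A central limit theorem for the number of zeros of a stationary Gaussian process. \emph{Ann. Probab.} 4, 547--556.
\item Gneiting, T., H. \v{S}ev\v{c}\'ikov\'a, and D. B. Percival (2012). Estimators of fractal dimension: Assessing the roughness of time series and spatial data. \emph{Statist. Sci.} 27, 247--277.
\item Liu, Y. and X. Wang (2023). Power variations and limit theorems for stochastic processes controlled by fractional Brownian motions. arXiv:2309.03629.
\item McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\item Nourdin, I., G. Peccati, and M. Podolskij (2011). Quantitative Breuer--Major theorems. \emph{Stochastic Process. Appl.} 121, 793--812.
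\item Nourdin, I., G. Peccati, and X. Yang (2019). Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality. \emph{Electron. Commun. Probab.} 24, no.\ 34.
\item Nualart, D. and G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\item Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 855--859.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\item Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 251--282.
\end{list}}

\end{document}
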